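# High-dimensional Linear Discriminant Analysis with Subquadratic Memory: The Optimal Error for Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear discriminant analysis (LDA) in dimension $p$ is usually built on a sample covariance matrix, which occupies memory of order $p^2$. We determine how well one can classify with less. The two classes are Gaussian, their common covariance matrix is unknown and well conditioned but otherwise arbitrary, and the sample size is proportional to $p$. For every fixed number of passes over the data, we find the limiting minimax misclassification rate over the rotations of any given model, among all algorithms with $o(p^2)$ bits of memory and unlimited computing time. A single classifier approaches this limit without knowing the model, using $O(p\log p)$ bits. It applies LDA to features formed from time-ordered products of block scatter matrices. For spiked covariances the limit solves a finite-dimensional delay equation. With one spike, this gives the exact number of passes needed to overtake the classifier of Sifaou, Kammoun and Alouini. The lower bound rests on integration by parts over the orthogonal group and requires no low-rank structure.

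**Keywords:** Linear Discriminant Analysis, Streaming Algorithms, Memory Lower Bounds, Krylov Subspaces, Random Matrix Theory.

## 1. Introduction

Fisher's rule performs poorly when the number of features $p$ is comparable to the sample size $n$. The usual remedies modify the eigenvalues of the sample covariance matrix, by a ridge penalty (Dobriban and Wager, 2018) or by nonlinear shrinkage (Lolas, 2020). Sifaou, Kammoun and Alouini (2020) sought accuracy and low cost together. Assuming a spiked covariance, they adjusted only a few leading eigenvalues and tuned them for the misclassification rate. With an optimized intercept, their classifier is called OII-LDA. Li et al. (2022) developed a regularized variant.

Their work raises two questions. OII-LDA is described by $O(p)$ numbers, but these are extracted from a $p\times p$ matrix. How accurate can a classifier be if its training never holds that much information? And does a best low-cost classifier exist for a general covariance, or only when there is low-rank structure to exploit?

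We answer both questions. We compute the smallest limiting error available to algorithms that make $\ell$ passes with $o(p^2)$ bits, for any covariance spectrum in a compact subset of $(0,\infty)$ and any alignment of the mean difference with it. We also give a classifier, ordered Krylov LDA (OK-LDA), that approaches this error for all such models at once. Raising the memory from slightly more than $p\log p$ bits to any $o(p^2)$ therefore brings no asymptotic gain.

The closest earlier work is of two kinds. The first gives exact errors within restricted families of algorithms. It includes optimized online rules (Kinouchi and Caticha, 1992; Opper, 1998), mini-batch procedures that retain coordinatewise posterior marginals (Manoel et al., 2017), first-order methods (Celentano et al., 2020), and round-robin message passing (Rossetti et al., 2024). Chewi et al. (2023) reduce matrix-vector algorithms to block Krylov methods, and Lu et al. (2026) use Krylov spaces to reach the best spectral filter in regression.

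The second kind treats all memory-bounded algorithms but bounds only the order of the resources needed. Examples are Sharan et al. (2019), Dudeja and Hsu (2024), Garg et al. (2026) and OpenAI (2026). To our knowledge, neither line of work gives an exact error when a general covariance matrix is unknown. In that case the unknown has order $p^2$ degrees of freedom. The memory may hold far more than $p$ bits about it, so we must control which directions the learner can predict, and not only how much it knows.

Section 2 sets up the problem. Section 3 presents the classifier and the main results, Section 4 specializes them to spiked covariances, and Section 5 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean, Hilbert or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The orthogonal projector onto $\mathcal K$ is $P_{\mathcal K}$, and $\mathcal K\ominus\mathcal B=\mathcal K\cap\mathcal B^\perp$. Constants $C$ may change from line to line.

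## 2. Linear Discriminant Analysis with Limited Memory

We observe $n$ independent labelled vectors. Each belongs to class $i\in\{0,1\}$ with probability $\pi_i$, and is then distributed as $\mathcal N(\mu_i,\Sigma)$. Put $\mu=\mu_0-\mu_1$. For a subspace $\mathcal W$, define

$$\Delta(\mathcal W)^2=\max_{0\ne w\in\mathcal W}\frac{(w^T\mu)^2}{w^T\Sigma w}.$$

The best rule that sees a test point only through its projection on $\mathcal W$ has error $\mathcal E(\Delta(\mathcal W))$, where

$$\mathcal E(\Delta)=\pi_0\Phi\Big(-\frac\Delta2+\frac1\Delta\log\frac{\pi_1}{\pi_0}\Big)+\pi_1\Phi\Big(-\frac\Delta2-\frac1\Delta\log\frac{\pi_1}{\pi_0}\Big)$$

and $\Phi$ is the standard normal distribution function. The function $\mathcal E$ is continuous and strictly decreasing.

An **$(\ell,s)$-learner** reads the sample $\ell$ times in the same order and keeps $s$ bits between consecutive observations. Its new state is any measurable function of the old state, the current labelled observation, the time and an independent random seed. It classifies a test point by any measurable function of that point, the final state and the seed. The classifier need not be linear.

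The memory restriction is meaningful only if the parameters cannot be built into the learner. We therefore hide their orientation and centre:

$$\Theta(\mu,\Sigma)=\big\{(z+\pi_1O\mu,\ z-\pi_0O\mu,\ O\Sigma O^T):\ O^TO=I_p,\ \|z\|\le p\big\}.$$

Let $\epsilon^\star_{\ell,s}(\mu,\Sigma)$ be the infimum, over $(\ell,s)$-learners, of the largest misclassification probability on $\Theta(\mu,\Sigma)$. The learners in this infimum may know the spectrum of $\Sigma$ and the coordinates of $\mu$ in its eigenbasis. OK-LDA will use neither.

## 3. Ordered Krylov LDA

### 3.1. Proposed classifier

Fix an integer $T$.

- **Step 1.** Set aside the last $\lceil\sqrt n\rceil$ observations. Divide the rest into $T$ consecutive blocks of nearly equal size. For block $j$, let $y_j$ be the difference of its class means and $S_j$ its within-class scatter matrix divided by $p$.
- **Step 2.** The passes consist of visits $t=1,\dots,\ell T$, where visit $t$ reads block $j(t)\equiv t\pmod T$. Start with an empty list of vectors. During a visit to block $j$, compute $y_j$, and compute $S_jk$ for every $k$ in the list. Then append the expressions not already listed.
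- **Step 3.** At the end of the last pass, fit classical LDA to the features $(k^Tx)_{k\in\text{list}}$ of the observations set aside.

Step 2 needs only running sums, so $S_j$ is never formed. The final list has fewer than $2^{\ell T}$ entries, namely

$$S_{j(t_a)}\cdots S_{j(t_1)}\,y_{j(t_0)},\qquad 1\le t_0<t_1<\dots<t_a\le\ell T .\tag{1}$$

### 3.2. Asymptotic performance

**Assumption 1**

*(i) $p/n\to c\in(0,\infty)$, while $\ell$ and $\pi_0,\pi_1\in(0,1)$ are fixed.*

*(ii) For a constant $C_0$, the spectrum of $\Sigma$ lies in $[1/C_0,C_0]$ and $\|\mu\|\le C_0$.*

*(iii) Writing $\Sigma=\sum_kx_kv_kv_k^T$ for the eigendecomposition, we have the weak limits*

$$\frac1p\sum_k\delta_{x_k}\to H,\qquad\sum_k\frac{(v_k^T\mu)^2}{x_k}\,\delta_{x_k}\to G\ne0 .$$

**Remark 1**

- Under (ii), both limits exist along subsequences.
- The mass of $G$ is the limiting squared Mahalanobis distance between the classes.
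- No relation between $G$ and $H$ is required. The mean may load on spikes, whether or not the sample eigenvalues reveal them.

The limiting error is described by a deterministic recursion. Let $\varepsilon=1/(cT)$. Start with the Hilbert space $\mathcal H=L^2(G)$, its constant function $\beta=1$, and the subspaces $\mathcal K=\mathcal B_1=\dots=\mathcal B_T=\{0\}$. In the recursion, $\Sigma$ means multiplication by the variable $x$, both on $L^2(G)$ and on the first factor of any space $L^2(H)\otimes Q$.

A *multiplication by block $j$* is the following operation. Put $Q=\mathcal K\ominus\mathcal B_j$ and let $J:Q\to\mathcal H$ be the inclusion. If block $j$ has never been used, enlarge $Q$ by a new orthogonal unit vector $q_0$ and set $Jq_0=\sqrt{\pi_0\pi_1}\,\beta$. Then update, in this order,

$$\mathcal B_j\leftarrow\mathcal K,\qquad \mathcal H\leftarrow\mathcal H\oplus\big(L^2(H)\otimes Q\big),\qquad \mathcal K\leftarrow\mathcal K+\big\{\Sigma(\sqrt\varepsilon\,Jq+1\otimes q):q\in Q\big\}.\tag{2}$$

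At each visit $t=1,\dots,\ell T$, perform $R$ multiplications by block $j(t)$. At the end, set

$$\Delta_{T,R}(H,G)=\|P_{\mathcal K}\beta\|.$$

This number is computed by finite-dimensional linear algebra from finitely many moments of $H$ and $G$. OK-LDA corresponds to $R=1$. Larger values of $R$ enter the lower bound.

**Theorem 1** *There is a number $\Delta_\ell=\Delta_\ell(H,G,c,\pi_0)$ such that*

$$\Delta_{T,R}(H',G')\to\Delta_\ell$$

*along every sequence in which $T\to\infty$ and $(H',G')\to(H,G)$ weakly, with supports in a fixed compact subset of $(0,\infty)$. The integer $R\ge1$ may vary arbitrarily along the sequence.*

**Proof** See Appendix A. ∎

**Theorem 2** *Under Assumption 1 and for fixed $T$, OK-LDA can be implemented as an $(\ell,O(p\log p))$-learner using $O(np)$ arithmetic operations. Its misclassification probability tends to $\mathcal E(\Delta_{T,1}(H,G))$, uniformly on $\Theta(\mu,\Sigma)$.*

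**Proof** See Appendix B. ∎

### 3.3. Optimality among all learners

Our main result is the matching lower bound.

**Theorem 3** *Let Assumption 1 hold and let $s=o(p^2)$. Draw the parameters from $\Theta(\mu,\Sigma)$ with $z=0$ and $O$ Haar distributed. Then every sequence of $(\ell,s)$-learners satisfies*

$$\liminf_{p\to\infty}\ \mathbb P(\text{misclassification})\ge\mathcal E(\Delta_\ell).$$

*Consequently, if also $s/(p\log p)\to\infty$, then*

$$\lim_{p\to\infty}\epsilon^\star_{\ell,s}(\mu,\Sigma)=\mathcal E(\Delta_\ell).$$

**Proof** See Appendix C for the lower bound. The second statement then follows from Theorems 1 and 2. ∎

The proof considers all vectors obtained by applying products of $\Sigma,S_1,\dots,S_T$ to $\mu$ or to some $y_j$. It shows, visit by visit, that the learner cannot predict their components orthogonal to the time-ordered Krylov space. To do so, we hold the current block fixed and rotate everything else inside narrow spectral windows of its scatter matrix. These rotations barely affect the likelihood of that block. They affect the likelihood of the memory states only through essentially $o(p)$ directions, which were available at earlier visits and are controlled by induction.

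**Remark 2** The pairs $(H,G)$ permitted by Assumption 1(ii) lie in a compact set, so the convergence in Theorem 1 is uniform. The value of $T$ needed for a given accuracy thus depends on the model only through $C_0$, $c$ and $\pi_0$. The memory constant is exponential in $\ell T$, and we have not tried to reduce it.

## 4. The Spiked Covariance Model

Let $\Sigma=\sigma^2(I_p+\sum_{j\le r}\lambda_jv_jv_j^T)$, with $r$ and the $\lambda_j>0$ fixed. Following the notation of Sifaou et al. (2020), suppose that $\|\mu\|^2/\sigma^2\to\alpha>0$ and $(v_j^T\mu)^2/\|\mu\|^2\to b_j$. In $\mathbb R^{r+1}$, define

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0),\qquad \beta=\sqrt\alpha\,\Big(\sqrt{\tfrac{b_1}{1+\lambda_1}},\dots,\sqrt{\tfrac{b_r}{1+\lambda_r}},\sqrt{1-\textstyle\sum_jb_j}\Big)^T,\qquad m=(I+\Lambda)\beta .$$

**Theorem 4** *In this model, $\Delta_\ell^2=\beta^T\Gamma(\ell)(I+\Gamma(\ell))^{-1}\beta$, where $\Gamma$ is the unique continuous positive semidefinite solution of*

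$$\Gamma(u)=\frac{\pi_0\pi_1\min(u,1)}c\,mm^T+\frac1c\,\Lambda\int_{(u-1)_+}^u\Gamma(v)(I+\Gamma(v))^{-1}dv\ \Lambda.\tag{3}$$

**Proof** See Appendix D. ∎

For $r=1$, write $\lambda=\lambda_1$, $b=b_1$ and $\kappa=c/(\alpha\pi_0\pi_1)$. The last term of (3) then has the form $\operatorname{diag}(\zeta(u),0)$.

**Corollary 5** *Let $r=1$, $\lambda>\sqrt c$, $b>0$ and $\kappa\ne\lambda(1-b)$. Then $\mathcal E(\Delta_\ell)$ is smaller than, equal to, or larger than the limiting error of OII-LDA according as $\zeta(\ell)$ is larger than, equal to, or smaller than $\lambda^2/c-1$. The first case holds for all large $\ell$. For each fixed $\ell$, the last case holds when $b$ is small enough.*

**Proof** See Appendix D. ∎

Thus finitely many passes with nearly linear memory beat OII-LDA. However, no fixed number of passes with subquadratic memory matches it for every alignment of the mean.

## 5. Conclusion

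For Gaussian classes with an unknown, well-conditioned common covariance, time-ordered Krylov features give the best limiting error available with subquadratic memory and a fixed number of passes. Low-rank structure simplifies the formula for this error, but the optimal method does not depend on it. For general $H$ we have characterized the error as the limit of an explicit recursion, and we do not claim a closed form. Reshuffled passes, memory equal to a fixed fraction of $p^2$, and non-Gaussian data are not covered.

## Appendix A. Proof of Theorem 1

We drop the primes and write $h_k=\int x^kdH$. All $O(\cdot)$ bounds are uniform in $T$, $R$, the visit and the measures. Let $\mathcal H_t,\mathcal K_t$ be the spaces after visit $t$, regarded as subspaces of the final $\mathcal H$. Put $P_t=P_{\mathcal K_t}$, with $P_t=0$ for $t\le0$.

**One visit.** Let $Q$ be the direct sum of the spaces used in the $R$ multiplications of visit $t$, and let $J$ be the sum of their maps. The successive spaces $\mathcal K\ominus\mathcal B_j$ are orthogonal, so

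$$JJ^*=P^{\rm new}-P^{\rm old}+\mathbf 1_{t\le T}\,\pi_0\pi_1\beta\beta^*.$$

Here $P^{\rm old}$ and $P^{\rm new}$ project onto $\mathcal B_{j(t)}$ before and after the visit. In particular, $\|J\|=O(1)$ and $P_{t-1}\preceq P^{\rm new}\preceq P_t$.

The map $Vq=h_2^{-1/2}\Sigma(1\otimes q)$ is an isometry into $\mathcal H_t\ominus\mathcal H_{t-1}$, and

$$V^*\Sigma^kV=(h_{k+2}/h_2)I.\tag{4}$$

Put $N=h_2^{-1/2}(I-P_{t-1})\Sigma J$ and $A=V+\sqrt\varepsilon N$. By (2), $P_t-P_{t-1}=A(A^*A)^{-1}A^*$, and $A^*A=I+O(\sqrt\varepsilon)$. Let $N_0=P_{\mathcal H_{t-1}}N$. Relative to $\mathcal H_{t-1}\oplus(\mathcal H_t\ominus\mathcal H_{t-1})$, we obtain

$$P_t=\begin{pmatrix}P_{t-1}+\varepsilon N_0N_0^*+O(\varepsilon^{3/2})&\sqrt\varepsilon N_0V^*+O(\varepsilon)\\ \sqrt\varepsilon VN_0^*+O(\varepsilon)&VV^*+O(\sqrt\varepsilon)\end{pmatrix}.\tag{5}$$

The upper left block of $P^{\rm new}$ is therefore $P_{t-1}+O(\varepsilon)$. Hence $N_0N_0^*=\Upsilon_t+O(\varepsilon)$, where

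$$\Upsilon_t=h_2^{-1}(I-P_{t-1})\Sigma\big(P_{t-1}-P^{\rm old}+\mathbf 1_{t\le T}\,\pi_0\pi_1\beta\beta^*\big)\Sigma(I-P_{t-1}).\tag{6}$$

**A hierarchy of moments.** A *letter* is $\Sigma$, or $\beta\beta^*$, or the projector onto a value taken by $\mathcal K$ during some visit $t$, including its start and end. Such a projector carries the label $t/T$. Note that $P^{\rm old}$ is zero or a letter with label $t/T-1$. Choose $M\ge1$ bounding the norms of all letters.

For a product $X$ of letters, put $\langle X\rangle=\langle\beta,X\beta\rangle$. Obtain $X_t$ by replacing each projector $P$ in $X$ by the smaller of $P$ and $P_t$. Call a position *active* if its label exceeds $t/T$.

Suppose no label equals $t/T$. Expand $\langle X_t\rangle$ using (5). Only active letters move between the two summands, and each move costs a factor $\sqrt\varepsilon$. To order $\varepsilon$, we therefore either use the correction $N_0N_0^*$ once or make one excursion into the new summand. During an excursion, the letters act as $\Sigma$, $VV^*$ or zero, up to $O(\sqrt\varepsilon)$. By (4), an excursion contributes a scalar multiple of $N_0N_0^*$. Thus

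$$\langle X_t\rangle-\langle X_{t-1}\rangle=\varepsilon\sum_{a\le a'\ \text{active}}\chi_{aa'}\langle X_{t-1}^{aa'}\rangle+O(\varepsilon^{3/2}),\tag{7}$$

with a constant depending on the length of $X$. Here $X_{t-1}^{aa'}$ has positions $a,\dots,a'$ replaced by a single $\Upsilon_t$. The coefficient $\chi_{aa'}$ is zero or a product of ratios $h_{k+2}/h_2$. It is determined by the intervening letters, and $|\chi_{aa'}|\le M^{a'-a}$.

For the boundedly many $t$ at which a label equals $t/T$, the increment is $O(\sqrt\varepsilon)$. Indeed, $\|(P-P_{t-1})P_{\mathcal H_{t-1}}\|=O(\sqrt\varepsilon)$ for every projector $P$ between $P_{t-1}$ and $P_t$.

**Uniqueness of the limit.** We use the iteration familiar from mean-field hierarchies (Spohn, 1980). A *pattern* is a formal product of letters with real labels in $[0,\ell]$. Consider all sequences allowed in Theorem 1, and all products of the given form whose labels converge to those of the pattern. The *gap* of the pattern is the diameter of the set of limit points of $\langle X\rangle$.

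Let $d_k(u)$ be the supremum of $\text{gap}/M^{\text{length}}$ over patterns of length at most $k$ with labels at most $u$. This is nondecreasing in $u$, and $d_k\le2M$.

Sum (7) over $t$ and write the sum as an integral in $v=t/T$. The initial term $\langle X_0\rangle$ converges, since it is zero or a product of moments of $G$. By (6), $\Upsilon_t$ is a combination of at most twelve products of at most five letters. Outside finitely many values of $v$, each term of the integrand has a convergent coefficient and a limiting pattern with labels at most $v$. Comparing two sequences and applying Fatou's lemma gives

$$d_k(u)\le Ck\int_0^u\sum_{i=0}^kd_{k+4-i}(v)\,dv .$$

In particular, $d_k(0)=0$. If $d_k(u_0)=0$ for every $k$, induction on $a\ge0$ gives

$$d_k(u_0+h)\le2M\,2^k\,(32Ch)^a\,\frac{(k+4a)^a}{a!}.$$

This tends to zero as $a\to\infty$ whenever $128eCh<1$. Finitely many such steps cover $[0,\ell]$, so every gap vanishes. The pattern consisting of one projector with label $\ell$ gives the theorem. ∎

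## Appendix B. Proof of Theorem 2

Both bounds use the block model

$$y_j=\tau_j\mu+p^{-1/2}\Sigma^{1/2}g_j,\qquad S_j=p^{-1}\Sigma^{1/2}Z_j^TZ_j\Sigma^{1/2},\qquad \tau_j\to\sqrt{\varepsilon\pi_0\pi_1}.\tag{8}$$

The $g_j$ and $Z_j$ are independent standard Gaussian arrays, and each $Z_j$ has $(\varepsilon+o(1))p$ rows.

**Lemma 6** *In model (8), perform the update in Step 2 a total of $R$ times at each visit. Over the entries $k,k'$ of the final list, $(k^T\Sigma k')$ converges in probability to a positive definite matrix, $(k^T\mu)$ converges, and $\Delta(\operatorname{span})\to\Delta_{T,R}(H,G)$.*

**Proof** Replace each listed $k$ by $\Sigma^{1/2}k$ and put $\beta_p=\Sigma^{-1/2}\mu$. Then $\Delta$ is the length of the projection of $\beta_p$ on the span of the list. The vector $y_j$ becomes $\Sigma(\tau_j\beta_p+g_j/\sqrt p)$, and $S_j$ becomes $\Sigma W_j$, where $W_j=Z_j^TZ_j/p$.

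We show by induction that the listed vectors correspond to a basis of $\mathcal K$, with $\beta_p$ corresponding to $\beta$. Correspondence means that every product $k^Tf(\Sigma)k'$, with $f$ continuous on $(0,\infty)$, converges in probability to its counterpart in $\mathcal H$.

We use the Gaussian conditioning of Bolthausen (2014). Let $\mathcal B$ be the span of the vectors already multiplied by $W_j$, and let $\mathcal U=Z_j\mathcal B$. So far, only $Z_jP_{\mathcal B}$ and $P_{\mathcal U}Z_j$ have been examined. Given the past, the restriction of $Z_j$ to $\mathcal U^\perp\times\mathcal B^\perp$ is therefore standard Gaussian.

Apply Gram–Schmidt to the remaining listed vectors to get orthonormal vectors $q_a\perp\mathcal B$. Its coefficients converge by the induction hypothesis. The vectors $z_a=P_{\mathcal U^\perp}Z_jq_a$ are independent standard Gaussians on $\mathcal U^\perp$, so $z_a^Tz_{a'}/p\to\varepsilon\delta_{aa'}$.

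Write $P_{\mathcal U}Z_jq_a=Z_jv_a$ with $v_a\in\mathcal B$. The coefficients of $v_a$ converge too. Indeed, the entries of its normal equations converge by induction. Their limiting matrix is nonsingular, because each earlier query contributed a new orthogonal component $z_a/\sqrt p$ of limiting length $\sqrt\varepsilon$.

The vector $Z_j^Tz_a/p$ is orthogonal to $\mathcal B$, and its coordinate on $q_{a'}$ tends to $\varepsilon\delta_{aa'}$. Off the current span it is conditionally Gaussian. Consequently,

$$W_j(q_a-v_a)=\varepsilon q_a+\sqrt{\varepsilon/p}\;g'_a+o_P(1),$$

where the $g_a'$ are independent standard Gaussian vectors, independent of the past.

Now $g_a'^Tf(\Sigma)g'_{a'}/p\to\delta_{aa'}\int f\,dH$, and the corresponding products with earlier vectors vanish. So $g_a'/\sqrt p$ corresponds to $1\otimes q_a$. Likewise, $g_j/\sqrt p$ corresponds to $1\otimes q_0$. Since $\Sigma W_jv_a$ is already in the span, this is the update (2). Linear independence persists because the vectors $\Sigma(1\otimes q_a)$ are independent and lie in the new summand. ∎

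Given the labels, the statistics in Step 1 follow (8) after rescaling $y_j$, whatever the centre $z$.

For the implementation, clip each coordinate to $[-p^2,p^2]$, round it to a multiple of $1/p$, and compute Step 2 and the sums for Step 3 in exact rational arithmetic. The degrees involved are bounded, so each of the $O(p)$ stored numbers takes $O(\log p)$ bits. Clipping has vanishing probability. Rounding changes each centred block by $O(1)$ in norm, and hence changes each listed vector by $o_P(1)$. The conclusions of Lemma 6 persist because the limiting Gram matrix is nonsingular.

Step 3 is LDA in fixed dimension on a growing independent sample, whose features are changed by only $O_P(p^{-1/2})$ through rounding. Its error therefore tends to $\mathcal E(\Delta_{T,1})$. The convergence is uniform on $\Theta$, since the unrounded procedure is equivariant under rigid motions and the rounding bounds are uniform. ∎

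## Appendix C. Proof of Theorem 3

In this appendix, a random sequence is $O(1)$ if it is bounded in every $L^k$, and $o(1)$ if it tends to zero in every $L^k$. An $O(1)$ sequence that tends to zero in probability is $o(1)$. For random vectors, put

$$[\![v]\!]=\limsup_{p\to\infty}(\mathbb E\|v\|^2)^{1/2}.$$

### C.1. Smoothing the memory states

Fix $0<\eta<1/(2C_0)$ and a large $T$, and divide the whole sample into $T$ consecutive blocks. The error is an average over the seed and the labels. It therefore suffices to treat a fixed seed and fixed labels whose frequencies tend to $(\pi_0,\pi_1)$ in every block. We may also pass to subsequences.

Each observation is a *clean* observation, with covariance $O(\Sigma-\eta I)O^T$, plus independent $\mathcal N(0,\eta I)$ noise. **For the rest of this appendix, $\mu$ and $\Sigma$ denote the rotated clean parameters**, and $\Omega=\Sigma^{-1}$. Their limiting measures $(H_\eta,G_\eta)$ tend to $(H,G)$ as $\eta\to0$. Class $i$ has mean $l_i\mu$, where $l_0=\pi_1$ and $l_1=-\pi_0$.

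Multiply each block on the left by a fixed orthogonal matrix whose first row is proportional to the block's vector of coefficients $l_i$. The learner's input is then equivalent to $Y_j+\sqrt\eta\,\tilde Z_j$, with $\tilde Z_j$ standard Gaussian. The first row of $Y_j$ is $\sqrt p\,y_j^T$, the other rows have scatter matrix $pS_j$, and (8) holds given $O$.

Append to $Y_T$ one further row $x'\sim\mathcal N(0,\Sigma)$. It is counted in $S_T$ but ignored by the learner, and it will generate the test point.

Let $M_t$ list the memory states at the ends of visits $1,\dots,t$. Each state depends only on the previous state and one block. Hence the inputs that produce a given $M_t$ form a product of sets $\mathcal A_j(M_t)$. The conditional probability of $M_t$ given $O,Y_1,\dots,Y_T$ is therefore $\prod_j\varphi_j$, where

$$\varphi_j=\mathbb P_Z\big(Y_j+\sqrt\eta Z\in\mathcal A_j(M_t)\big)$$

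and $Z$ is a fresh standard Gaussian matrix. The factor $\varphi_j$ is smooth in $Y_j$. It depends only on $(Y_j,M_{t_j})$, where $t_j\le t$ is the last visit to block $j$. For an unvisited block, $\varphi_j=1$. Define

$$D_j=\nabla_{Y_j}\log\varphi_j=\eta^{-1/2}\,\mathbb E[\tilde Z_j\mid O,Y_1,\dots,Y_T,M_t],\qquad F_j=\frac{D_j^TY_j-Y_j^TD_j}p.$$

Jensen's inequality gives $\|D_j\|\le(C+o(1))\sqrt{p/\eta}$.

We also use the standard bound $\|\mathbb E[Z\mid\mathcal A]\|_F^2\le2\log(1/\mathbb P(\mathcal A))$. It follows by applying Jensen's inequality to $e^{\langle V,Z\rangle}$ with $V=\mathbb E[Z\mid\mathcal A]$. Since $M_t$ takes at most $2^{ts}$ values, $\mathbb E\log(1/\prod_j\varphi_j)\le ts$. Thus $\mathbb E\|D_j\|_F^2\le2ts/\eta=o(p^2)$, and

$$\|F_j\|\le C_\eta+o(1),\qquad\|F_j\|_F^2/p=o(1).\tag{9}$$

This is the only place where the memory bound is used.

### C.2. Predictable directions and the error bound

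A *word* is a product of matrices from $\{\Sigma,S_1,\dots,S_T\}$ applied to $\mu$ or to some $y_j$. We also use this term for finite linear combinations with fixed coefficients.

The law of the inner product of two words does not depend on $O$, and its variance is $O(1/p)$ by the Gaussian Poincaré inequality. Along a subsequence, all these inner products converge in probability to constants. Completing the words in the limiting inner product gives a separable Hilbert space $\mathcal M$, with norm $|w|=[\![w]\!]$. On this space, $\Sigma$ and the $S_j$ are bounded and self-adjoint, and $\Sigma$ is bounded below.

Let $\mathcal V_t\subset\mathcal M$ be the closed span of the products in (1) with *weakly* increasing times $t_0\le\dots\le t_a\le t$. Let $\Pi_t$ be its projector. The spaces $\mathcal V_t$ increase with $t$. Moreover, $\mathcal V_t$ contains $y_{j(t)}$ and is invariant under $S_{j(t)}$, so $\Pi_t$ commutes with $S_{j(t)}$.

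Call a sequence of $p\times p$ matrices $F$ *available at time $t$* if $F$ is a function of $(Y_{j(t)},M_t)$ and

$$\|F\|\le1+o(1),\qquad\|F\|_F^2/p=o(1).$$

**Proposition 7** *If $T$ is large enough in terms of $c$ and $C_0$, then*

$$[\![Fw]\!]\le|\Pi_tw|$$

*for every $t\le\ell T$, every $F$ available at time $t$, and every word $w$.*

We first deduce Theorem 3. Put $\mathcal V=\mathcal V_{\ell T}$. By the Riesz theorem, there is $k_*\in\mathcal V$ with $\mu-\Sigma k_*\perp\mathcal V$. Lemma 6 gives

$$\Delta_+^2:=\langle k_*,\Sigma k_*\rangle=\sup_{0\ne k\in\mathcal V}\frac{\langle k,\mu\rangle^2}{\langle k,\Sigma k\rangle}=\sup_R\Delta_{T,R}(H_\eta,G_\eta)^2 .$$

Choose a word $k$ within $\gamma\le1$ of $k_*$, and let $k^\circ$ be the same word evaluated without the row $x'$. Then $\|k-k^\circ\|=o(1)$, because $x'^Tv/\sqrt p=o(1)$ for every word $v$ evaluated without that row. Put $w^\circ=\mu-\Sigma k^\circ$.

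Let $\psi(x)$ be the probability that the trained classifier assigns $x+\mathcal N(0,\eta I)$ to class 1. The error equals

$$\pi_0\,\mathbb E\psi(x'+l_0\mu)+\pi_1\,\mathbb E[1-\psi(x'+l_1\mu)].\tag{10}$$

Since $\|\nabla\psi\|\le\eta^{-1/2}$, the matrix whose only nonzero row is $\sqrt\eta\,\nabla\psi(x')^T$ is available at time $\ell T$. Proposition 7 yields

$$[\![\nabla\psi(x')^Tw^\circ]\!]\le C\gamma/\sqrt\eta.\tag{11}$$

Replace $\mu$ in (10) by $\Sigma k^\circ+uw^\circ$ and differentiate in $u\in[0,1]$. Restrict to the event $\|k^\circ\|\le C$. This event does not involve $x'$, and its probability tends to one for a constant $C$ independent of $\gamma$.

Given everything except $x'$, a shift of $x'$ by $v$ has a likelihood ratio with second moment $e^{v^T\Omega v}$. This is bounded for the shifts in question. By Cauchy–Schwarz and (11), the values of (10) at $u=1$ and $u=0$ differ by at most $C\gamma/\sqrt\eta+o(1)$.

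At $u=0$, we have the error of a randomized rule for the two laws $\mathcal N(l_i\Sigma k^\circ,\Sigma)$. Their squared Mahalanobis distance is $k^{\circ T}\Sigma k^\circ$. Applying the Bayes bound and letting $\gamma\to0$ shows that the limit inferior of (10) is at least $\mathcal E(\Delta_+)$. Finally, Theorem 1 gives $\Delta_+\to\Delta_\ell$ as $T\to\infty$ and $\eta\to0$.

It remains to prove Proposition 7.

### C.3. Two properties of sample eigenvectors

Fix $t$, and put $i=j(t)$ and $S=S_i$. Let $\xi_1,\dots,\xi_N$ be the nonzero eigenvalues of $S$, with unit eigenvectors $u_1,\dots,u_N$ given independent random signs. Here $N/p\to\varepsilon$.

Chevet's inequality states that $\mathbb E\|Z\Sigma^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{N\|\Sigma\|}$. Together with Gaussian concentration, it shows that with probability tending to one,

$$\|S\|\le\xi_+:=\Big(\big(\textstyle\int x\,dH_\eta\big)^{1/2}+(2\varepsilon C_0)^{1/2}\Big)^2.$$

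**Lemma 8** *Suppose $\varepsilon$ is small enough in terms of $C_0$. For every word $w$ there is a constant $C_w$ with the following property. If $P$ projects onto a random subset of the $u_k$, of size at most $\gamma p$ with probability tending to one, then $[\![Pw]\!]\le C_w\gamma^{1/4}$.*

**Proof** Condition on $O$, all $y_j$, the other blocks, the eigenvalues of $S$, and all of $u_1,\dots,u_N$ except $u_k$. Work on the event $\|S\|\le\xi_+$. Then $z=u_k$ has density proportional to $\exp(-p\xi_kz^T\Omega z/2)$ on the unit sphere of a space of dimension $p-N+1$.

Choose coordinates that diagonalize the compression of $\Omega$ to this space, with eigenvalues $d_a$. Put $\nu=1/(2C_0)$, so that $2\nu\le d_a\le1/\nu$. Integrating $z_1^3z_a$ by parts along the rotation $z_1\partial_a-z_a\partial_1$ gives

$$\mathbb E[z_1^4-3z_1^2z_a^2]=p\xi_k(d_a-d_1)\,\mathbb Ez_1^4z_a^2\le p\xi_+(d_a-\nu)\,\mathbb Ez_1^4z_a^2.$$

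Divide by $p\xi_+(d_a-\nu)$ and sum over $a\ne1$. Since $\sum_az_a^2=1$, we get

$$(L-1)\,\mathbb Ez_1^4\le\frac{3\,\mathbb Ez_1^2}{p\xi_+\nu},\qquad L=\sum_{a\ne1}\frac1{p\xi_+(d_a-\nu)}.$$

Interlacing gives $L\ge(1+\nu^2)(\operatorname{tr}\Sigma-NC_0)/(p\xi_+)$. For small $\varepsilon$ and large $p$, this is at least $1+\nu^2/2$. Hence $\mathbb Ez_1^4\le C/p^2$, and the same holds for every coordinate. Symmetry under coordinate sign changes then gives $\mathbb E(z^Tv)^4\le C\|v\|^4/p^2$ for every fixed $v$.

Substitute $S=(S-\xi_kzz^T)+\xi_kzz^T$ in $w$ and expand. This writes $z^Tw$ as a finite sum of $O(1)$ multiples of terms $z^Tv$, where $v$ does not depend on $z$. Therefore

$$\mathbb E\Big[\mathbf 1_{\|S\|\le\xi_+}\sum_k(u_k^Tw)^4\Big]\le C_w/p.$$

Cauchy–Schwarz completes the proof. ∎

By the Marchenko–Pastur theorem, the spectral distribution of $S$ has a deterministic limit $\rho$. Fix $K\ge1$ and a small $\delta>0$. Cover $[0,\xi_+]$ by at most $C/\delta$ consecutive intervals of length $\delta$, called *windows*. Choose their endpoints to avoid the atoms of $\rho$ and the countably many eigenvalues of $S$ on $\mathcal M$.

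For a window $I$, let $\xi_I$ be its centre and $P_I$ the corresponding spectral projector of $S$. Call $I$ *light* if $\rho(I)<\delta/K$, *heavy* if $\rho(I)>K\delta$, and *medium* otherwise. For small $\delta$, the window containing zero is heavy. Let $\operatorname{osc}(I)$ be the length of the interval

$$W_I=\{e^T\Omega e:\ e\in\operatorname{range}P_I,\ \|e\|=1\}.$$

**Lemma 9** *With probability tending to one, the medium windows with $\operatorname{osc}(I)>\delta^{1/4}$ have total rank at most $CK^2\delta^{1/4}\log(1/\delta)\,p$.*

**Proof** The argument is a large-deviation form of the passivity of Gibbs states (Pusz and Woronowicz, 1978). Given $S$ alone, $O$ has density proportional to $\exp(-\frac p2\operatorname{tr}\Omega S)$ with respect to Haar measure. Hence, for any orthogonal $U$ determined by $S$,

$$\mathbb E\big[\exp\{-\tfrac p2\operatorname{tr}\Omega(USU^T-S)\}\mid S\big]=1.$$

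Take medium windows with $\xi_J-\xi_I\ge\sqrt\delta$. Let $e\in\operatorname{range}P_I$ and $e'\in\operatorname{range}P_J$ be unit vectors determined by $S$, and let $U$ be the reflection exchanging them. Up to an error of nuclear norm $C\delta$,

$$USU^T-S=(\xi_J-\xi_I)(ee^T-e'e'^T).$$

Thus

$$\mathbb E\big[\exp\{\tfrac p2(\xi_J-\xi_I)(e'^T\Omega e'-e^T\Omega e)\}\mid S\big]\le e^{C\delta p}.$$

With probability tending to one, both ranks are at most $2K\delta p$. The two unit spheres then have $\delta$-nets of size at most $(3/\delta)^{2K\delta p}$. Markov's inequality and a union bound give, simultaneously for all such pairs of windows,

$$\max W_J\le\min W_I+CK\sqrt\delta\log(1/\delta).$$

Divide the medium windows into $\lceil\delta^{-1/2}\rceil$ families, each with centres at least $\sqrt\delta$ apart. Telescoping the last inequality bounds the sum of oscillations in each family by $CK\log(1/\delta)$. Hence at most $CK\delta^{-3/4}\log(1/\delta)$ medium windows have oscillation above $\delta^{1/4}$. Each has rank at most $2K\delta p$. ∎

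### C.4. Integration by parts over rotations

The identity below is a vector form of the Schwinger–Dyson identity behind Voiculescu's (1999) liberation gradient. The estimate in Lemma 10(a) is in the spirit of Dabrowski (2010). We prove both directly.

Let $\omega=(O,(Y_j)_{j\ne i})$. An orthogonal matrix acts by $U\omega=(UO,(Y_jU^T)_{j\ne i})$, and this action preserves the law of $\omega$. Relative to that law, the conditional density of $\omega$ given $(Y_i,M_t)$ is

$$\varphi\propto\exp\Big\{-\frac p2\operatorname{tr}\Omega S-\frac p2(y_i-\tau_i\mu)^T\Omega(y_i-\tau_i\mu)\Big\}\prod_{j\ne i}\varphi_j .$$

For each window $I$ that is not light, let $\tilde P_I$ project onto $\operatorname{range}P_I\cap y_i^\perp$, and let $m=m_I$ be its rank. With probability tending to one, all these ranks are at least $\delta p/(2K)$. On the complementary event, which is determined by $Y_i$, set the operators below to zero.

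Let $e,e',f$ run over an orthonormal basis of $\operatorname{range}\tilde P_I$ chosen from $Y_i$. Write $\partial_{fe}$ for differentiation of $\omega$ along the rotation generated by $A=fe^T-ef^T$, with $(Y_i,M_t)$ held fixed. This rotation fixes $y_i$, so it preserves the second term in the exponent. Direct differentiation gives

$$\partial_{fe}\log\varphi=p\,f^T\Big([\Omega,S]+\sum_{j\ne i}F_j\Big)e .$$

Invariance of the unconditional law implies $\mathbb E\,\partial_{fe}g=-\mathbb E[g\,\partial_{fe}\log\varphi]$. All functions $g$ used below are polynomial in $\omega$, and all terms are integrable. If $g$ does not involve $M_t$, we may condition on $Y_i$ alone and omit the $F_j$.

For a vector-valued function $w$ of $\omega$, define

$$\operatorname{div}_Iw=\frac1m\sum_{f,e}f\,\partial_{fe}(e^Tw),\qquad \mathcal L_Iw=\operatorname{div}_Iw+\frac pm\tilde P_I[\Omega,S]\tilde P_Iw,\qquad\mathcal L=\sum_{I\text{ not light}}\mathcal L_I .$$

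Taking $g=(f^Tv)(e^Tw)$ and summing over $f,e$ yields

$$\mathbb E\,v^T\mathcal L_Iw=\mathbb E\,w^T\operatorname{div}_Iv-\sum_{j\ne i}\mathbb E\,\frac pm\,v^T\tilde P_IF_j\tilde P_Iw .\tag{12}$$

We next differentiate words. Put $\tilde S=(S-\xi_I)P_I$, so that $\|\tilde S\|\le\delta$ and $[A,S]=[A,\tilde S]$. If all factors of a product $w$ were rotated, its derivative would be $Aw$. Since $S$ is held fixed and $Ay_i=0$,

$$\partial_{fe}w=Aw-\sum_{w=BSw'}B[A,\tilde S]w',\tag{13}$$

where the sum runs over the occurrences of $S$. Every term in (13) has the form $BAv$, with $B$ and $v$ of norm $O(1)$ and independent of $f,e$. Such a term contributes to $\operatorname{div}_I$ exactly

$$\frac1m\tilde P_IB^T\tilde P_Iv-\frac{\operatorname{tr}(\tilde P_IB)}m\tilde P_Iv.\tag{14}$$

Let $P_\circ$ be the sum of the $P_I$ over light windows. Its rank is at most $Cp/K$ with probability tending to one.

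**Lemma 10** *For words $w,w'$, the following hold, with $C$ independent of $K$, $\delta$ and the words.*

*(a) $[\![\mathcal Lw]\!]\le C\sqrt K\,|w|$.*

*(b) $\limsup_{\delta\to0}[\![\mathcal Lw+w-P_\circ w]\!]\le|\Pi_tw|+C|w|/K$.*

*(c) If Proposition 7 holds before time $t$ and $F$ is available at time $t$, then*

$$\limsup_{p\to\infty}\big|\mathbb E\,(Fw')^TF\mathcal Lw\big|\le C_{K,\delta,\eta,T}\,|w'|\,|\Pi_tw|.$$

**Proof** (a) Condition on $Y_i$ alone. Put $w_e=e^Tw$ and $\sigma_{fe}=pf^T[\Omega,S]e$. Then

$$mf^T\mathcal L_Iw=\sum_e(\partial_{fe}+\sigma_{fe})w_e.$$

Square this expression, integrate by parts, interchange the two derivatives, and integrate by parts again:

$$m^2\,\mathbb E\|\mathcal L_Iw\|^2=\mathbb E\sum_{f,e,e'}\Big\{(\partial_{fe'}w_e)(\partial_{fe}w_{e'})-w_e[\partial_{fe},\partial_{fe'}]w_{e'}-w_ew_{e'}\,\partial_{fe}\sigma_{fe'}\Big\}.$$

We bound the three sums in turn.

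The first is at most $\sum_{f,e}\|\partial_{fe}w\|^2$. This is $O(m)$ by (13), because $\sum_{f,e}\|BAv\|^2\le4m\|B\|^2\|v\|^2$.

For the second, $[\partial_{fe},\partial_{fe'}]$ equals $\partial_{ee'}$ when $f,e,e'$ are distinct, and vanishes otherwise. Including its minus sign, this sum is $-m(m-2)\,w^T\operatorname{div}_Iw$.

For fixed $f$, the third sum is $-pf^T[[A_f,\Omega],\tilde S]\tilde P_Iw$, where $A_f=f(\tilde P_Iw)^T-(\tilde P_Iw)f^T$. Its absolute value is at most $8p\delta\|\Omega\|\|\tilde P_Iw\|^2$.

Since $p\delta/m\le2K$, we also have $\|\mathcal L_Iw-\operatorname{div}_Iw\|\le CK\|\tilde P_Iw\|$. Combining these bounds and averaging over $Y_i$,

$$\mathbb E\|\mathcal L_Iw\|^2\le\mathbb E\big[\|\tilde P_Iw\|\|\mathcal L_Iw\|\big]+CK\,\mathbb E\|\tilde P_Iw\|^2+o(1).$$

Absorb the first term and sum over the finitely many orthogonal windows. This proves (a).

(b) By (13) and (14),

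$$\Big[\!\!\Big[\sum_I(\operatorname{div}_Iw+\tilde P_Iw)\Big]\!\!\Big]\le C_w\delta.$$

Indeed, in window $I$, the remaining trace terms are bounded by $O(\delta)$ times $\|P_Iw'\|$, for finitely many suffixes $w'$. These bounds add in squares.

Our choice of endpoints permits polynomial approximation of the indicator of $I$. Thus $P_Iw$ is a $[\![\cdot]\!]$-limit of words, and it represents $\mathbf 1_I(S)w\in\mathcal M$.

The projector $P_I-\tilde P_I$ projects onto $P_Iy_i$. The squared length of this vector has a limit of at least $\rho(I)/(2C_0)>0$, because the noise in $y_i$ is independent of $S$ given $O$. Since $\mathbf 1_I(S)y_i\in\mathcal V_t$, it follows that

$$\Big[\!\!\Big[\sum_{I\text{ not light}}(P_I-\tilde P_I)w\Big]\!\!\Big]\le|\Pi_tw|.\tag{15}$$

It remains to bound the commutator in $\mathcal L$. We have $\|P_I[\Omega,S]P_I\|\le\delta\operatorname{osc}(I)$. With probability tending to one, multiplying by $p/m$ gives at most

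- $C/K$ on heavy windows;
- $2K\delta^{1/4}$ on medium windows with $\operatorname{osc}(I)\le\delta^{1/4}$;
- $CK$ on the remaining medium windows.

By Lemmas 8 and 9, the part of $w$ in the last group vanishes as $\delta\to0$ for fixed $K$. This proves (b).

(c) Take $v=F^TFw'$ in (12). The matrix $F$ is held fixed by $\partial_{fe}$. Thus (14) applies with $B$ replaced by $F^TFB$, and its trace term is bounded by $\|B\|\|F\|_F^2/m=o(1)$. Hence $\|\operatorname{div}_Iv\|=o(1)$.

For a visited block $j\ne i$, (9) shows that $F_j/C_\eta$ is available at time $t_j<t$. The induction hypothesis and (15) give

$$[\![F_j\tilde P_Iw]\!]\le C_\eta\big(|\Pi_{t_j}\mathbf 1_I(S)w|+|\Pi_tw|\big)\le2C_\eta|\Pi_tw|.$$

The last step uses $\mathcal V_{t_j}\subset\mathcal V_t$ and $[\Pi_t,S]=0$. For unvisited blocks, $F_j=0$. Summing (12) over windows proves (c). ∎

### C.5. Proof of Proposition 7

We use induction on $t$. For $t=1$, the hypothesis of Lemma 10(c) is empty.

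Fix an available $F$. The seminorm $w\mapsto[\![Fw]\!]$ is bounded by $|w|$, so it extends continuously to $\mathcal M$. It suffices to show that it vanishes at every unit vector $w_*\perp\mathcal V_t$. Given $\gamma\in(0,1)$, make the following choices in order.

1. Choose a word $w_1$ within $\gamma$ of $w_*$. By Lemma 8, choose $K\ge1/\gamma$ so large that $[\![P_\circ w_1]\!]\le\gamma$ for all small $\delta$.
2. Choose a word $w_2$ within $\gamma/\sqrt K$ of $w_*$. Then $[\![P_\circ w_2]\!]\le3\gamma$ and $|\Pi_tw_2|\le\gamma$.
3. By Lemma 10(b), choose $\delta$ so that $[\![\mathcal Lw_2+w_2]\!]\le C\gamma$.
4. Choose a word $w_3$ within $\gamma'\le\gamma/\sqrt K$ of $w_*$. Lemma 10(a) gives $[\![\mathcal Lw_3+w_2]\!]\le C\gamma$.

Apply Lemma 10(c) with $w=w_3$ and $w'=w_2$. Since $|\Pi_tw_3|\le\gamma'$, we obtain

$$[\![Fw_2]\!]^2\le C\gamma+C_{K,\delta,\eta,T}\,\gamma'.$$

Let $\gamma'\to0$. The seminorm of $w_*$ is then at most $\gamma+\sqrt{C\gamma}$, and $\gamma$ was arbitrary. This proves Proposition 7 and completes the proof of Theorem 3. ∎

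## Appendix D. Proofs of Theorem 4 and Corollary 5

By scaling, take $\sigma=1$, so that $H=\delta_1$. Identify $L^2(G)$ with the subspace of $\mathbb R^{r+1}$ generated by $\beta$ under $\Lambda$. Enlarging $\mathcal H_0$ to $\mathbb R^{r+1}$ does not affect the recursion. We then have $\Sigma=I+\Lambda$, with $\Lambda$ zero outside $\mathcal H_0$.

Take $R=1$, so that $P^{\rm old}=P_{t-T-1}$. Let $A_t$ be the compression of $P_t$ to $\mathcal H_0$. Since $(I-P_{t-1})(P_{t-1}-P^{\rm old})=0$, equations (5) and (6) give

$$A_t=A_{t-1}+\varepsilon(I-A_{t-1})\Big[\Lambda(A_{t-1}-A_{t-T-1})\Lambda+\mathbf 1_{t\le T}\,\pi_0\pi_1mm^T\Big](I-A_{t-1})+O(\varepsilon^{3/2}).$$

This is an Euler scheme for

$$cA'(u)=(I-A(u))\Big[\Lambda(A(u)-A(u-1))\Lambda+\mathbf 1_{u<1}\,\pi_0\pi_1mm^T\Big](I-A(u)),$$

with $A(u)=0$ for $u\le0$.

The map $\Gamma\mapsto\Gamma(I+\Gamma)^{-1}$ is Lipschitz on positive semidefinite matrices, so Picard iteration gives a unique solution of (3). Differentiation shows that $A=\Gamma(I+\Gamma)^{-1}$ solves the equation above. By Gronwall's inequality, $A_{\ell T}\to A(\ell)$. This proves Theorem 4.

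For the corollary, put $L=1+\kappa+\lambda b$ and, for $\theta\in[0,1]$,

$$f(\theta)=\frac{b\theta}{1+\lambda}+\frac{(1-b\theta)^2}{L-(1+\lambda)b\theta}=\frac1L+\frac{b\theta\,(\kappa-\lambda(1-b))^2}{L(1+\lambda)\big(L-(1+\lambda)b\theta\big)}.$$

Under the stated conditions, $f$ is strictly increasing. The Sherman–Morrison formula gives

$$\Delta_\ell^2=\alpha f\Big(\frac{\zeta(\ell)}{1+\zeta(\ell)}\Big).$$

By equation (22) and Theorem 4 of Sifaou et al. (2020), the limiting error of OII-LDA is $\mathcal E(\Delta_{\rm OII})$, where

$$\Delta_{\rm OII}^2=\alpha\max_w\frac{(1+abw)^2}{L+2ab(1+\lambda)w+ab(1+\lambda a)w^2},\qquad a=\frac{1-c/\lambda^2}{1+c/\lambda}.$$

Completing the square and applying Cauchy–Schwarz evaluates the maximum as $f(\theta)$, with

$$\theta=\frac{(1+\lambda)a}{1+\lambda a}=1-\frac c{\lambda^2}.$$

This proves the comparison.

The map $\Gamma\mapsto\Gamma(I+\Gamma)^{-1}$ is operator monotone. The Picard iterates for (3), started at zero, are therefore nondecreasing in $u$. So $\zeta(u)$ increases to a limit $\zeta_\infty\le\lambda^2/c$. The first coordinate of $m$ is nonzero, and passing to the limit in (3) gives

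$$\zeta_\infty>\frac{\lambda^2}c\,\frac{\zeta_\infty}{1+\zeta_\infty}.$$

Hence $\zeta_\infty>\lambda^2/c-1$. Finally, $\zeta\equiv0$ when $b=0$, and $\zeta(\ell)$ is continuous in $b$. ∎
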